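# A sharp *MV*-bound and exactly optimal block designs with many blocks and unequal replication

Claude

*Autonomous unpublished manuscript*

*Abstract*: We study the *MV*-criterion over all connected block designs for $v$ treatments in $b$ blocks of size $k$, where $2\le k\le v-2$, with emphasis on the case where $bk/v$ is not an integer. This is also the criterion for comparing the controls of an augmented design. We give a design-independent lower bound in closed form and show that, for $b\ge 7kv^6$, it is the exact optimum under simple arithmetic conditions. For fixed $k$ and growing $v$, these conditions hold for a limiting proportion $1-1/(k-1)$ of all $b$ if $k$ is odd, and $3/4-1/k$ if $k$ is even. The same proportions are reached over ranges of $b$ that grow just faster than $v^2$. For odd $k$ and asymptotically at least half of all $b$, no optimal design has replications as equal as possible. A second formula gives the exact optimum, under further explicit conditions, when the average concurrence is bounded, $k$ is large and $v$ is large in terms of $k$.

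## 1. Introduction

In an augmented block design, unreplicated test treatments are added to a block design for the controls, known as the primal. The primal governs the precision of every comparison (Haines, 2021; Mukerjee, 2023). Suppose it has $v$ controls in $b$ blocks of size $k$. The *MV*-criterion for the controls is the largest variance of an estimated difference between two of them. Minimizing it is the classical *MV*-optimality problem for ordinary block designs, and we treat it in that generality. For most $b$, the ratio $bk/v$ is not an integer, so equal replication is impossible.

Exact solutions have been confined to special parameters. Balanced incomplete block (BIB) designs are *MV*-optimal, and Takeuchi (1961) proved the same for group divisible designs with $\lambda_2=\lambda_1+1$. Jacroux (1983) obtained further families. Related work on designs close to balanced ones includes Roy and Shah (1984) and, for the *E*-criterion, Constantine (1981). Bailey and Mukerjee (2026) gave *MV*-bounds when every replication is one or two. We know of no *MV*-optimality result that covers a proportion of the values of $b$ bounded away from zero as $v$ grows.

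Our starting point is Mukerjee (2023), who measured *MV*-efficiency against the bound $2(v-1)/\{b(k-1)\}$ on the average variance. He asked for sharper bounds when $bk/v$ is not an integer, noting that this is difficult even for ordinary block designs. He also asked whether direct constructions can improve on adding or deleting blocks. We find that unequal replication often makes the problem exactly solvable. Our contributions, for $2\le k\le v-2$, are the following.

(a) We give a lower bound valid for every design, binary or not. For $b\ge7kv^6$, its relative error is at most $7v^4/b^2$, except possibly for three residues of $bk$ modulo $v$.

(b) For $b\ge7kv^6$ and under explicit arithmetic conditions, the bound is the exact optimum. As $v\to\infty$ with $k$ fixed, this settles a proportion $1-1/(k-1)$ of all $b$ for odd $k$, and $3/4-1/k$ for even $k$. Averaged over all odd block sizes, the proportion tends to one.

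(c) Optimality often forces unnecessary inequality of replication. For fixed odd $k$ and large $v$, asymptotically at least half of all $b$ admit no optimal design whose replications differ by at most one.

(d) For fixed $k$, the proportions in (b) already hold among $b\le B(v)$ whenever $B(v)/v^2\to\infty$. We also find exact optima with bounded average concurrence, for large $k$ of either parity and sufficiently large $v$.

To see how these results work, take $(b,v,k)=(13,5,3)$. The design with blocks

$$\{1,2,3\}\ \text{(four times)},\qquad \{1,4,5\},\ \{2,4,5\},\ \{3,4,5\}\ \text{(three times each)}$$

has replications $7,7,7,9,9$. Example 2 shows that it is *MV*-optimal, and that no design with replications $7,8,8,8,8$ is.

Section 2 sets out the preliminaries and Section 3 derives the bounds. Section 4 constructs designs that attain the main bound. Section 5 examines how often this happens and what it forces. Section 6 treats smaller numbers of blocks, and Section 7 indicates what is left open. The longer proofs are in the appendices.

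## 2. Preliminaries

Throughout, $2\le k\le v-2$ and $\kappa=k-1$. The competing class consists of all connected designs with parameters $(b,v,k)$. We use the additive fixed effects model with uncorrelated errors of unit variance.

Let treatment $i$ occur $n_{iB}$ times in block $B$ and $r_i$ times in all. For $i\ne j$, let $\lambda_{ij}=\sum_B n_{iB}n_{jB}$ be the concurrence. Write $L=kC$, where $C$ is the intrablock matrix. Then $L$ has off-diagonal entries $-\lambda_{ij}$ and diagonal entries

$$D_i=\sum_{j\ne i}\lambda_{ij}=\kappa r_i-\sum_B n_{iB}(n_{iB}-1).\tag{1}$$

Thus $D_i\le\kappa r_i$, with equality in a binary design, and always $D_i\equiv\kappa r_i\pmod 2$.

With $e_1,\dots,e_v$ denoting unit vectors, the best linear unbiased estimator of the difference between treatments $i$ and $j$ has variance

$$V_{ij}=k(e_i-e_j)^TL^+(e_i-e_j).$$

The *MV*-criterion is $MV=\max V_{ij}$, and $MV^*$ denotes its minimum over the competing class.

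Define integers $r,h,D,\lambda,s,\alpha$, depending only on $(b,v,k)$, by

$$bk=vr+h,\qquad D=\kappa r,\qquad 2D+\kappa h=2(v-1)\lambda+s,\qquad \alpha=D+\lambda,\tag{2}$$

where $0\le h<v$ and $0\le s<2(v-1)$. For any design, let $G=(g_{ij})$ have zero diagonal and

$$g_{ij}=D_i+D_j+2\lambda_{ij}-2\alpha\qquad(i\ne j).$$

Put $\ell=bk\kappa-\sum_iD_i\ge0$. Call $i$ and $j$ *twins* if $\lambda_{il}=\lambda_{jl}$ for every $l\ne i,j$. Twins have $D_i=D_j$.

**Proposition 1.** (a) *For every connected design, $V_{ij}\ge4k/(2\alpha+g_{ij})$, with equality if and only if $i$ and $j$ are twins.*

(b) *For every design and every $i$,*

$$\sum_jg_{ij}=s-\ell+v(D_i-D).\tag{3}$$

(c) *Suppose that all $g_{ij}\ge0$, that every row sum of $G$ is at most $2\Phi$, and that $\alpha\ge2\Phi>0$. Then the design is connected and*

$$\frac{V_{ij}}k\le\frac2\alpha-\frac{g_{ij}}{\alpha^2}+\frac{\|G(e_i-e_j)\|^2}{2\alpha^3}\le\frac2\alpha-\frac{g_{ij}}{\alpha^2}+\frac{4\Phi^2}{\alpha^3}.\tag{4}$$

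*Proof.* Let $z=e_i-e_j$, so that $z^TLz=2\alpha+g_{ij}$. The Cauchy–Schwarz inequality gives $(z^TLz)(z^TL^+z)\ge4$. Equality holds exactly when $z$ is an eigenvector of $L$, that is, for twins. This proves (a).

For (b), the sum of $D_i+D_j+2\lambda_{ij}$ over $j\ne i$ is $vD_i+vD+\kappa h-\ell$. By (2), $2(v-1)\alpha=2vD+\kappa h-s$. Subtraction gives (3).

For (c), let $\Pi$ be the orthogonal projector onto the contrasts and put $F=L-\alpha\Pi$. Then $g_{ij}=F_{ii}+F_{jj}-2F_{ij}$, whence $F=-\Pi G\Pi/2$. Since $\|G\|\le2\Phi$, we have $\|F\|\le\Phi\le\alpha/2$. Now apply the identity

$$\frac1{\alpha+\varphi}=\frac1\alpha-\frac\varphi{\alpha^2}+\frac{\varphi^2}{\alpha^2(\alpha+\varphi)}\tag{5}$$

to the eigenvalues $\varphi$ of $F$ on the contrasts. Using $z^TFz=g_{ij}$ and $\|Fz\|^2\le\|Gz\|^2/4\le2\Phi^2$, we obtain (4). □

## 3. Lower bounds on the *MV*-criterion

Let $\eta=1$ if $k$ is even and $s+h\ge2(v-1)$, and let $\eta=0$ otherwise. In particular, $\eta=0$ for odd $k$.

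**Theorem 1.** (a) *Every connected design satisfies*

$$MV\ge MV^{\rm bound}=\frac{4k}{2\alpha+\eta}.$$

(b) *Let $u=v-h$. If $u\ge2$ and $\kappa u\ge v-1$, then also $MV\ge2k/(D+\lambda^\dagger)$, where $\lambda^\dagger=\lfloor D/(u-1)\rfloor$.*

*Proof.* (a) By Proposition 1(a), it suffices to find a pair with $g_{ij}\le\eta$. Let $i$ have the least replication, so that $r_i\le r$.

If $r_i<r$, then (3) is at most $s-v<v-1$, so some $g_{ij}\le0$ with $j\ne i$.

If $r_i=r$, then (3) is at most $s<2(v-1)$, so some $g_{ij}\le1$. Suppose that $g_{ij}\ge1$ for every $j\ne i$. By (1), $g_{ij}\equiv\kappa(r_j-r)\pmod2$. For odd $k$, all these numbers would be at least 2, which is impossible. For even $k$, at most $h$ of them are odd, because the $r_j-r$ are nonnegative and sum to $h$. Hence $s\ge2(v-1)-h$, and $\eta=1$.

(b) If all $r_i\ge r$, at least $u$ treatments have replication $r$. By (1), two of them have concurrence at most $\lambda^\dagger$. Otherwise, some $r_i<r$, and

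$$\sum_{j\ne i}(D_i+D_j+2\lambda_{ij})\le2(v-1)D+2D-\kappa u<(v-1)(2D+2\lambda^\dagger+1).$$

In both cases some pair has $D_i+D_j+2\lambda_{ij}\le2(D+\lambda^\dagger)$, and Proposition 1(a) applies. □

The use of Proposition 1(a) together with integrality of concurrences is in the spirit of Takeuchi (1961) and Jacroux (1983). What is new here is chiefly the attainment of these bounds.

The bound of Mukerjee (2023) can be written as $4k/\{2\alpha+(s+\kappa h)/(v-1)\}$. For fixed $v,k$ and any $h>0$, it therefore falls below $MV^{\rm bound}$ by a relative amount of order $1/b$.

**Example 1.** For $v=5$ and $k=3$, Mukerjee (2023, Example 1) obtained designs by deleting or repeating blocks of the BIB design with ten blocks. Table 1 reassesses them. Much of their apparent inefficiency was due to the earlier bound, and the design with $b=11$ is optimal. □

Table 1. *MV-efficiencies of four designs with $v=5$, $k=3$*

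| $b$ | $MV$ | Earlier bound | Efficiency | $MV^{\rm bound}$ | Efficiency |
|---|---|---|---|---|---|
| 8 | 31/56 | 1/2 | 0.903 | 6/11 | 0.985 |
| 9 | 1/2 | 4/9 | 0.889 | 6/13 | 0.923 |
| 11 | 2/5 | 4/11 | 0.909 | 2/5 | 1 |
| 12 | 17/48 | 1/3 | 0.941 | 6/17 | 0.997 |

## 4. *MV*-optimal designs

*4.1 From matrices to designs*

We first choose the concurrences and then find blocks that produce them. The next proposition is a quantitative form of the integral design theorem of Graver and Jurkat (1973) and Wilson (1973). Appendix 1 gives a direct proof.

**Proposition 2.** *Let $\lambda_{ij}=\lambda_{ji}$, $i\ne j$, be integers with $\sum_{j\ne i}\lambda_{ij}=\kappa r_i$, where the $r_i$ are integers summing to $bk$. If $|\lambda_{ij}-\lambda|\le kv^2$ for all pairs and $\lambda\ge3k^3v^4$, then some binary design has these concurrences.*

It is convenient to prescribe $G$ instead of the concurrences. Choose nonnegative integers $t_1,\dots,t_v$ summing to $h$, and put $x_i=\kappa t_i$. Choose a symmetric nonnegative integer matrix $P$ with zero diagonal and $P_{ij}\equiv x_i+x_j\pmod2$. Define

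$$\delta_i=\tfrac12\Big(s+vx_i-\sum_jP_{ij}\Big).\tag{6}$$

**Proposition 3.** *The $\delta_i$ are integers with an even sum. If $0\le\delta_i\le\frac12\sum_j\delta_j$ for all $i$, they are the degrees of a loopless multigraph. For the adjacency matrix $A$ of any such multigraph, the numbers*

$$\lambda_{ij}=\lambda+A_{ij}+\tfrac12(P_{ij}-x_i-x_j)\tag{7}$$

*are integers with row sums $\kappa(r+t_i)$. If also $b\ge7kv^6$, they are the concurrences of a binary design with $G=P+2A$.*

*Proof.* Without the term $A_{ij}$, the numbers (7) are integers whose $i$th row sum is $D+x_i-\delta_i$, by (2) and (6). Thus $\delta_i$ is an integer. The total of these row sums is even by symmetry, and so is $\sum_i(D+x_i)=bk\kappa$. Hence $\sum\delta_i$ is even.

The stated inequalities are then the usual criterion for a multigraph to exist (Hakimi, 1962). Adding $A$ gives the required row sums.

The row sums of $P+2A$ are $s+vx_i\le kv^2$, so $|\lambda_{ij}-\lambda|\le kv^2$. Also, (2) gives $\lambda\ge bk^2/(2v^2)-2$, which is at least $3k^3v^4$ when $b\ge7kv^6$. Proposition 2 supplies the design, and (7) shows that its matrix $G$ is $P+2A$. □

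*4.2 Attainment of the bound*

**Theorem 2.** *Let $b\ge7kv^6$.*

(a) *If*

$$\eta=0,\qquad h\ge5,\qquad s\ge10,\qquad \kappa h\ge s+12,\tag{8}$$

*then*

$$MV^*=\frac{2k}{\alpha}=\frac{2k}{r(k-1)+\left\lfloor\dfrac{(k-1)(2r+h)}{2(v-1)}\right\rfloor}.$$

*The optimum is attained by a binary design in which all but three treatments have replication $r$.*

(b) *If $h\notin\{1,2,3\}$, then $MV^{\rm bound}\le MV^*\le(1+7v^4/b^2)\,MV^{\rm bound}$.*

The idea in (a) is to give all $h$ spare plots to three treatments. The others are made twins, so their variances meet the bound exactly. Every remaining pair has $g_{ij}\ge1$, which leaves room for the last term in (4).

*Proof.* (a) Put $q=(\kappa h-s)/2=(v-1)\lambda-D$. This is an integer, and $q\ge6$ by (8). We describe the construction with $a$ favoured treatments $1,\dots,a$, since a different $a$ is needed later. Let $U$ be the set of the other treatments.

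Choose nonnegative integers $t_1,\dots,t_a$ summing to $h$ and $q_1,\dots,q_a$ summing to $q$, such that

$$\gamma_j=\kappa t_j-2q_j>0\qquad(j\le a).$$

Then $\sum\gamma_j=s$. Set $t_i=0$ on $U$, and define $P$ as follows:

- $P_{ij}=0$ for $i,j\in U$;
- $P_{ij}=\gamma_j$ for $i\in U$ and $j\le a$;
- $P_{jl}\in\{1,2\}$, with the required parity, for distinct $j,l\le a$.

By (6), $\delta_i=0$ on $U$, while

$$2\delta_j=s+a\gamma_j+2vq_j-\sum_{l\le a}P_{jl}\qquad(j\le a).\tag{9}$$

Now take $a=3$, with $t_1,t_2,t_3$ as nearly equal as possible. Since $h\ge5$, we have $1/5\le t_j/h\le3/7$. Obtain $q_j$ by rounding $qt_j/h$ up or down so that the sum is $q$.

Then $|\gamma_j-st_j/h|<2$. Since $s\ge10$, this gives $0<\gamma_j<2s/3$. Since $q\ge6$, we also have $q_j\le\lceil3q/7\rceil\le q/2$. Hence (9) yields

$$\delta_1+\delta_2-\delta_3=2s-3\gamma_3+v(q-2q_3)-P_{12}\ge-1.$$

The left side is even by Proposition 3, so it is nonnegative. The same holds for the other two permutations. Adding these inequalities in pairs shows that each $\delta_j\ge0$. Proposition 3 therefore gives a binary design.

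The rows of $A$ indexed by $U$ vanish. By (7), treatments in $U$ have concurrence $\lambda$ with one another and $\lambda-q_j$ with treatment $j\le3$. They are thus twins with $g_{ij}=0$, and $V_{ij}=2k/\alpha$ for each pair of them.

Every other pair has $g_{ij}\ge1$. We may take $\Phi=kv^2/2$ in (4), and $\alpha\ge\lambda\ge k^2v^4=4\Phi^2$. Hence $V_{ij}\le2k/\alpha$ for these pairs too. Theorem 1(a) completes the proof of (a).

(b) We construct a design with all $t_i\le2$ and all off-diagonal $g_{ij}\ge\eta$.

Suppose $\eta=1$, so that $k$ is even and $h\ge4$. Take $t_i=1$ for $h$ treatments and $t_i=0$ otherwise. For $i\ne j$, put $P_{ij}=1$ if $t_i\ne t_j$, and $P_{ij}=2$ if $t_i=t_j$. Then

$$2\delta_i=s+h-2(v-1)+t_i(vk-2h)\ge0.$$

The largest $\delta_i$ occurs at least twice, so Proposition 3 applies.

Suppose $\eta=0$. Take $t_i=2$ for $\lfloor h/2\rfloor$ treatments, $t_i=1$ for one further treatment if $h$ is odd, and $t_i=0$ otherwise. Put $P_{ij}=1$ if $x_i+x_j$ is odd, and $P_{ij}=0$ otherwise. At most one $x_i$ is odd. If one is, then $\kappa h$ is odd, and so $s\ge1$. It follows from (6) that all $\delta_i\ge0$. The largest again occurs at least twice, because $h=0$ or $h\ge4$.

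In both cases we may take $\Phi=kv$ in (4). Since $MV^{\rm bound}/k$ is at least both $2/\alpha-\eta/\alpha^2$ and $4/(3\alpha)$, we obtain

$$MV/MV^{\rm bound}\le1+3k^2v^2/\alpha^2.$$

Finally, $\alpha\ge D\ge bk^2/(3v)$, which gives the stated factor. □

## 5. Frequency and structure of the exact optima

The unequal replication in Theorem 2(a) is often unavoidable. Put $c=2$ for odd $k$ and $c=1$ for even $k$.

**Proposition 4.** *Let $\eta=0$ and $h\ge1$. Every design with $MV=2k/\alpha$ satisfies $s(\max_ir_i-r)\ge ch$.*

*Proof.* Put $T=\max r_i-r\ge1$. By Proposition 1(a), all $g_{ij}\ge0$, and $g_{ij}=0$ only for twins. Let $i$ have the least replication, so that $D_i\le D$.

If $D_i<D$, then (3) gives $s\ge v(D-D_i)$. For odd $k$ this is impossible, because $D-D_i$ is even. For even $k$ it gives $s\ge v>h$, as required.

If $D_i=D$, let $n$ count the $j$ with $g_{ij}>0$. Each such $g_{ij}$ is at least $c$, so $cn\le s-\ell$. All other treatments have $D_j=D$, so

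$$\kappa h-\ell=\sum_j(D_j-D)\le n\kappa T.$$

Eliminating $n$ gives $\kappa Ts\ge c\kappa h+\ell(\kappa T-c)\ge c\kappa h$. □

**Example 2.** For $(b,v,k)=(13,5,3)$, we have $r=7$, $h=4$, $\lambda=4$, $s=4$ and $MV^{\rm bound}=1/3$. For the design in Section 1, the positive eigenvalues of $L$ are $18,18,27,15$. Its variances are $1/3$ within $\{1,2,3\}$ and $2/9$ for the pair $\{4,5\}$. Each remaining pair has variance

$$3\left(\frac{2/3}{18}+\frac{1/2}{27}+\frac{5/6}{15}\right)=\frac13.$$

The design is therefore optimal. By Proposition 4, every optimal design replicates some treatment at least nine times. The phenomenon thus occurs well below the threshold in Theorem 2. □

For given $v$ and $k$, the pair $(h,s)$ depends only on $b$ modulo $v(v-1)$. Let $\pi(v,k)$ be the proportion of residues satisfying (8). This is the natural density of the values of $b$ settled by Theorem 2(a).

**Theorem 3.** (a) *For fixed $k$,*

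$$\lim_{v\to\infty}\pi(v,k)=\begin{cases}1-1/(k-1),&k\text{ odd},\\ 3/4-1/k,&k\text{ even}.\end{cases}$$

(b) *As $v\to\infty$, the average of $\pi(v,k)$ over odd $k\le v-2$ tends to $1$. The average over even $k\le v-2$ tends to $3/4$.*

(c) *Fix $k$ and an integer $T\ge1$. Consider the values of $b$ for which every MV-optimal design has a replication exceeding $r+T$. Their lower density is at least $c/(4T)-o(1)$ as $v\to\infty$.*

*Proof.* Let $b$ be uniform modulo $v(v-1)$. Its residues modulo $v$ and $v-1$ are independent. The first determines $h$, which is uniform on the multiples of $\gcd(k,v)$ in $[0,v)$. Since $r\equiv bk-h\pmod{v-1}$,

$$s\equiv2k\kappa b-\kappa h\pmod{2(v-1)}.$$

Given $h$, therefore, $s$ is uniform on a residue class modulo $2\gcd(k\kappa,v-1)$ within $[0,2(v-1))$. If both greatest common divisors are $o(v)$, the pair

$$(X,Y)=\big(h/v,\ s/(2v)\big)$$

is asymptotically uniform on the unit square.

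For fixed $k$, the limiting region defined by (8) is $Y<\kappa X/2$, with the further condition $Y<1-X/2$ when $k$ is even. The areas of these regions are those in (a).

For (b), at most $\tau(n)v^{2/3}$ positive integers up to $v$ have a common divisor with $n$ exceeding $v^{1/3}$. Here $\tau$ is the divisor function, and $\tau(n)=n^{o(1)}$. Apply this with $n=v$ and $n=v-1$. Apart from $o(v)$ values of $k$, we then have

$$k\ge\sqrt v,\qquad\gcd(k,v)\le v^{1/3},\qquad\gcd(k\kappa,v-1)\le v^{2/3}.$$

For these $k$, the limiting region is the whole square when $k$ is odd, and $Y<1-X/2$ when $k$ is even.

For (c), use Theorem 2(a) and Proposition 4 when $sT<ch$. The limiting region is $Y<cX/(2T)$. It lies inside the region in (a) and has area $c/(4T)$. □

With $T=1$ and $k$ odd, part (c) shows that all nearly equireplicate designs fail to be optimal for asymptotically at least half of all $b$. For such $b$, direct construction beats every addition or deletion of blocks that keeps the replications within one of each other.

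**Remark 1.** If $\eta=1$, the bound is never attained. Attainment would require twins with $g_{ij}=1$, whereas $g_{ij}$ is even for twins. For fixed even $k$, this case has limiting proportion $1/4$. Thus the constant $3/4$ in Theorem 3 cannot be improved for this bound.

## 6. Two extensions

Both extensions use the following special case of Keevash (2014, Theorem 1.10). His extendability hypothesis is automatic when every pair has positive multiplicity, and the case $k=2$ is trivial.

**Proposition 5** (Keevash). *Given $k\ge2$ and $0<\omega<1$, the following holds for all sufficiently large $n$. Let $\lambda_{ij}$ be positive integers on the pairs of $n$ treatments. Suppose each row sum is divisible by $\kappa$ and the total of the row sums is divisible by $k\kappa$. Suppose also that the $k$-subsets $B$ carry weights*

$$w(B)\in[\omega n^{2-k},\ \omega^{-1}n^{2-k}]\quad\text{with}\quad\sum_{B\ni i,j}w(B)=\lambda_{ij}\ \text{ for all pairs}.$$

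*Then some binary design with block size $k$ has these concurrences.*

*6.1 A quadratic number of blocks*

Spreading the spare plots over more treatments lowers the threshold in Theorem 2(a) to order $v^2$.

**Theorem 4.** *Fix $k\ge2$ and $0<\varepsilon<1$. There is $M=M(k,\varepsilon)$ such that $MV^*=2k/\alpha$ whenever*

$$v\ge M,\qquad b\ge Mv^2,\qquad\eta=0,\qquad\min\{h,\ s,\ (\kappa h-s)/2\}\ge\varepsilon v.$$

The proof is in Appendix 2. Suppose $b$ is drawn uniformly from $1,\dots,B(v)$, where $B(v)/v^2\to\infty$. Then $(X,Y)$ is again asymptotically uniform. Letting $\varepsilon\to0$, we see that the proportions in Theorem 3(a),(c) remain valid as asymptotic lower bounds over this range.

*6.2 Bounded average concurrence*

When the average concurrence is bounded and $k$ is large, it is Theorem 1(b) that gives the optimum. The parity of $k$ then plays no role. For $h\ge1$ and $u=v-h\ge2$, define integers $\mu\ge0$ and $n$ by

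$$D=(u-1)\lambda^\dagger+\mu h+n,\qquad0\le n<h.$$

**Theorem 5.** *For each $0<\varepsilon<1$ there is $k_0$ such that the following holds for every $k\ge k_0$ and all $v\ge v_0(k,\varepsilon)$. If*

$$D\le v/\varepsilon,\qquad\min\{u,\ n,\ h-n\}\ge\varepsilon v,\qquad\lambda^\dagger\ge\mu+2,\tag{10}$$

*then $MV^*=2k/(D+\lambda^\dagger)$. The optimum is attained by a binary design with replications $r$ and $r+1$.*

The proof is in Appendix 3. To see the scope of the theorem, fix $k$ and $\Lambda\ge1$, and draw $b$ uniformly up to $\Lambda v^2/(k\kappa)$. Then $(D/v,h/v)$ is asymptotically uniform on $[0,\Lambda]\times[0,1]$.

Since $\lambda^\dagger>D/v-1$ and $\mu<v/h-1$, the last condition in (10) holds whenever $D/v\ge1+v/h$. This excludes at most a fraction $(2+\log\Lambda)/\Lambda$ of the rectangle. The other conditions exclude an area that tends to zero with $\varepsilon$.

Hence, for any $\theta<1$, there are $\Lambda$ and $k_0$ with the following property. For each $k\ge k_0$ and all large $v$, Theorem 5 settles at least a proportion $\theta$ of the values $b\le\Lambda v^2/(k\kappa)$.

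## 7. Concluding remarks

We have found the exact *MV*-optimum for a large proportion of the parameter sets with many blocks. The mechanism is that spare plots allow the least replicated treatments to be made twins, while all other comparisons retain some slack.

Some exceptions should be expected, because the equireplicate case contains hard problems in graph theory. Take $k=3$, $v=3250$, $h=0$ and $r\equiv1653\pmod{3249}$, so that $s=114$. For large $b$, Theorem 2(b), Proposition 1(a) and (3) show that an optimal design has $G=2A$, where $A$ is a 57-regular multigraph. By Proposition 3, every such $A$ occurs. Expansion (5) gives

$$\frac{MV}{k}=\frac2\alpha+\frac1{\alpha^3}\max_{i\ne j:\,A_{ij}=0}\sum_l(A_{il}-A_{jl})^2+O(\alpha^{-4}).$$

The maximum is at least 114 unless $A$ has diameter two. In that event $A$ is a Moore graph and the maximum is 112. The exact optimum therefore decides the question, raised by Hoffman and Singleton (1960), of whether a Moore graph of degree 57 exists.

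Our results do not give the exact optimum when $\eta=1$ and $b$ is large, or when $b=o(v^2)$ with $k$ fixed. Nor do they sharpen the bounds of Mukerjee (2023) for control versus test or test versus test comparisons. Finally, Example 2 suggests that the thresholds on $b$ can be lowered considerably for small $v$ and $k$.

## Appendix 1: Proof of Proposition 2

*Fractional designs.* Let $y_{ij}$ be real numbers on the pairs. For a $k$-subset $B$, let $y_m(B)$ be their sum over pairs with exactly $m$ members in $B$. Define

$$w_y(B)=\binom{v-2}{k-2}^{-1}\left\{y_2(B)-\frac{k-2}{v-k}\,y_1(B)+\frac{(k-1)(k-2)}{(v-k)(v-k-1)}\,y_0(B)\right\}.\tag{A.1}$$

This is an averaged form of the edge gadget of Barber et al. (2017). It satisfies $\sum_{B\ni i,j}w_y(B)=y_{ij}$.

To check this, let $y$ be the indicator of one pair, and average the expression in braces over $B\supset\{i,j\}$. The average is 1 if that pair is $\{i,j\}$. If the two pairs share one member, it is $(k-2)/(v-2)-(k-2)/(v-2)=0$. If they are disjoint, it is

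$$\frac{(k-2)\{(k-3)-2(k-2)+(k-1)\}}{(v-2)(v-3)}=0.$$

If all $|y_{ij}|\le\Delta$, the expression in braces has absolute value at most $2k^2\Delta$. Thus the numbers $\lambda+y_{ij}$ are produced by weights satisfying

$$\lambda-2k^2\Delta\le\binom{v-2}{k-2}w(B)\le\lambda+2k^2\Delta.\tag{A.2}$$

*A reserve of blocks.* Let $N=\binom v2$, and let $[ij]$ denote the indicator of a pair. Consider the $N-v$ arrays

$$E_{ij}=[ij]+[12]-[1i]-[2j]\quad(3\le i<j\le v),$$

$$E_i=[1i]+[23]-[2i]-[13]\quad(4\le i\le v).$$

For each array, choose $k-2$ treatments other than the four involved, and adjoin them to each of its four pairs. This gives four blocks. Replacing the two negative blocks by the two positive ones adds the array to the concurrences. The reverse replacement subtracts it.

Reserve $kN$ copies of each of the four blocks, for every array. The reserve has at most $4kN^2\le kv^4$ blocks.

*Rounding.* Subtract the concurrences of the reserve from the target. The resulting numbers differ from $\lambda$ by at most $kv^2+kv^4\le\frac32kv^4$. By (A.2), they are produced by nonnegative block weights. By Carathéodory's theorem, we may assume that at most $N$ weights are nonzero.

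Use each block as often as the integer part of its weight. The fractional parts have some total $b'\le N$, and total $r_i'\le b'$ over the blocks containing $i$. The divisibility hypotheses make $b'$ and all $r_i'$ integers, and $\sum r_i'=b'k$.

List the treatments in order, repeating $i$ exactly $r_i'$ times, and deal the list cyclically into $b'$ blocks. These blocks are binary. Let $Z$ be the target minus the concurrences of all blocks chosen so far, including the reserve. Then $Z$ is an integer array with zero row sums, and $\sum_j|Z_{ij}|\le2\kappa N$. In particular, every partial sum of a row of $Z$ has absolute value at most $\kappa N$.

*Correction.* Subtract $Z_{ij}E_{ij}$ from $Z$ for all $3\le i<j$. For $i\ge4$, the entry at $\{1,i\}$ becomes $Z_{1i}+\sum_{j>i}Z_{ij}$. Remove it by subtracting this multiple of $E_i$.

The zero row sums now force the entries at $\{2,i\}$, $i\ge4$, to vanish. What remains is supported on the pairs of $\{1,2,3\}$ and has zero row sums, so it is zero.

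Thus $Z$ is an integer combination of the arrays, with coefficients of absolute value at most $\kappa N$. The corresponding replacements can be made within the reserve, and they produce the target. □

## Appendix 2: Proof of Theorem 4

Implied constants here depend only on $k$ and $\varepsilon$. Use the construction in the proof of Theorem 2(a) with $a=\lfloor\varepsilon v/(k+4)\rfloor$. Take the $t_j$ as nearly equal as possible, and likewise the $q_j$. Then $t_j,q_j,\gamma_j=O(1)$, and

$$\gamma_j>s/a-\kappa-2>0.$$

Since $s\ge6a$, equation (9) gives $2a\le\delta_j\le Ka$ for $j\le a$, where $K$ is a constant. For large $v$, Proposition 3 provides a multigraph $A$ on these $a$ treatments. It has at least $a^2$ edges.

Choose $A$ to minimize the sum of squared multiplicities. We claim that all multiplicities are below $12K^2$. Suppose instead that $A_{12}=m\ge12K^2$. Let $S$ consist of $1$, $2$ and all $l$ with $A_{1l}\ge m/3$ or $A_{2l}\ge m/3$. Then $|S|\le2+6Ka/m$, so for large $a$ fewer than $a^2$ edges meet $S$.

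Hence some edge $ll'$ avoids $S$. Replace one copy each of $12$ and $ll'$ by $1l$ and $2l'$. This preserves the degrees and changes the sum of squares by less than $2-2m/3<0$, a contradiction.

Thus all entries of $P+2A$ are $O(1)$, and the numbers (7) lie within some constant integer $\Delta$ of $\lambda$. For large $M$, we have $\lambda>2k^2\Delta$. Subtract a common nonnegative multiple of $k\kappa$ from all these numbers, so that $\lambda$ is replaced by an integer in $(2k^2\Delta,\ 2k^2\Delta+k\kappa]$.

This preserves the divisibility conditions. By (A.2) and Proposition 5, the reduced numbers are the concurrences of a binary design. Proposition 5 also supplies a BIB design with concurrence $k\kappa$. Adding copies of it restores (7).

Treatments in $U$ are twins with $V_{ij}=2k/\alpha$. Every other pair has $g_{ij}\ge1$ and $\|G(e_i-e_j)\|^2=O(v)$. We may also take $\Phi=O(v)$. Since $\alpha\ge bk^2/(3v)\ge Mv$, the first inequality in (4) gives $V_{ij}\le2k/\alpha$ when $M$ is large. Theorem 1(a) completes the proof. □

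## Appendix 3: Proof of Theorem 5

Take $k_0\ge1+1/\varepsilon$, so that Theorem 1(b) applies. It remains to construct a design attaining that bound. Throughout, $v$ is large in terms of $k$ and $\varepsilon$. In particular, $\lambda^\dagger\le2/\varepsilon^2$.

Partition the treatments into sets $U,H_1,H_0$ of sizes $u,n,h-n$. Put $H=H_1\cup H_0$ and $\nu=\lambda^\dagger-\mu-1\ge1$. Treatments in $U$ will have replication $r$, and those in $H$ will have replication $r+1$.

*Step 1: the blocks meeting $U$.* Start with the concurrences

$$\lambda^0_{ij}=\mu+\mathbf 1\{i,j\in U\cup H_1\}+\nu\,\mathbf 1\{i,j\in U\}.$$

Their row sums on $U$, $H_1$ and $H_0$ are, respectively,

$$D,\qquad D-\nu(u-1),\qquad D-\nu(u-1)-(u+n-1).$$

Let $W$ be the set of all treatments if $\mu\ge1$, and let $W=U\cup H_1$ otherwise.

For each treatment in $W\setminus U$, choose an increment in $[1,\kappa]$ that makes its row sum a multiple of $\kappa$. Increase at most $k-1$ of these increments by $\kappa$, so that the total of the row sums is a multiple of $k\kappa$. The increments have an even sum, and none exceeds half that sum. They are therefore the degrees of a loopless multigraph $y$ on $W\setminus U$.

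The array $\lambda^0$ is a sum of boundedly many complete graphs on sets of size at least $\varepsilon v$, one of these sets being $W$. Represent each complete graph by uniform weights on its $k$-subsets. Represent $y$ by (A.1), applied on $W$.

We have $0\le y_2(B)\le k\kappa$, $y_1(B)\le2k\kappa$ and $y_0(B)\le\kappa|W|$. The expression in braces in (A.1) thus lies between $-o(1)$ and $k\kappa+o(1)$. All the combined weights are consequently of exact order $|W|^{2-k}$. Proposition 5 gives a binary design with concurrences $\lambda^0+y$.

Treatments in $U$ now have replication $r$ and are twins with concurrence $\lambda^\dagger$. All further blocks will lie in $H$.

*Step 2: the remaining blocks.* Choose $m$ independent uniform $k$-subsets of $\mathbb Z_N$, and take all $N$ translates of each. Suppose $k$ is fixed and $m$ and $N$ are both of order $v$. The resulting design has replication $km$ and row sums $\Delta=mk\kappa$.

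Within one initial block, two different ordered pairs have the same difference with probability $O(1/N)$. Hence

$$E\sum_{j\ne0}\lambda_{0j}^2\le2\Delta+\frac{\Delta^2}{N-1}.$$

For each nontrivial character $\chi$ of $\mathbb Z_N$, the corresponding eigenvalue of $L$ is the sum of $k^2-|\sum_{x\in B}\chi(x)|^2$ over the initial blocks $B$. These terms are independent, lie in $[0,k^2]$ and have mean at least $k\kappa$. By Hoeffding's inequality, the eigenvalue is below $\Delta/2$ with probability at most $e^{-m/8}$.

By Markov's inequality and a union bound, some such cyclic design has all nontrivial eigenvalues at least $\Delta/2$ and, for every $i$,

$$\sum_{j\ne i}\lambda_{ij}^2\le4\Delta+\frac{2\Delta^2}{N-1}.$$

Add one such design on $H$, with $m=\lfloor\nu(u-1)/(k\kappa)\rfloor-1$. Add another on $H_0$, with $m=\lfloor(u+n-1)/(k\kappa)\rfloor$.

By the row sums in Step 1, each treatment in $H$ now needs between $1$ and $3k+1$ further plots to reach replication $r+1$. The total needed is a multiple of $k$. Deal these plots cyclically into blocks, as in Appendix 1. This completes a binary design with $b$ blocks.

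*Step 3: the variances.* Both cyclic designs have $\Delta\le D\le v/\varepsilon$ and $N\ge\varepsilon v$. The multigraph $y$ and the last blocks have row sums bounded in terms of $k$. Hence, for large $v$,

$$\sum_{j\ne i}\lambda_{ij}^2\le K_1v\quad\text{for every }i,\tag{A.3}$$

where $K_1$ depends on $\varepsilon$ but not on $k$.

For any vector $x$, let $m_1,m_2$ be its means on $U\cup H_1$ and on $H$. Let $S_1,S_2$ be the corresponding sums of squared deviations. The complete graph on $U\cup H_1$ and the cyclic design on $H$ give

$$x^TLx\ge(\varepsilon v/4)(S_1+S_2).$$

The two sets overlap in $H_1$, so $n(m_1-m_2)^2\le2(S_1+S_2)$. It follows that

$$\sum_i(x_i-m_1)^2\le S_1+2S_2+2h(m_1-m_2)^2\le(6/\varepsilon)(S_1+S_2).$$

Thus every eigenvalue of $L$ on the contrasts is at least $\varepsilon^2v/24$.

For a pair $i,j$, put $z=e_i-e_j$, $x=e_i/D_i-e_j/D_j$ and $\rho=z-Lx$. Then $\rho$ is a contrast, and $\|\rho\|^2\le4K_1v/D^2$ by (A.3). Therefore

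$$\frac{V_{ij}}k=2x^Tz-x^TLx+\rho^TL^+\rho\le\frac1{D_i}+\frac1{D_j}+\frac{96K_1}{\varepsilon^2D^2}.$$

If the pair meets $H$, then $1/D_i+1/D_j\le2/D-\kappa/(2D^2)$. Choose $k_0$ so large that $\kappa/2\ge(96K_1+4)/\varepsilon^2$. Such pairs then satisfy

$$\frac{V_{ij}}k\le\frac2D-\frac{2\lambda^\dagger}{D^2}\le\frac2{D+\lambda^\dagger}.$$

Pairs within $U$ are twins, and have $V_{ij}=2k/(D+\lambda^\dagger)$. □
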